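# The Solution Sets and Best Constants of Cyclic Polynomial Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\in\mathbb Z[x,y,k]$, let $K(p)$ be the set of real $k$ such that
$$p(x_1,x_2,k)+p(x_2,x_3,k)+\cdots+p(x_n,x_1,k)\ge 0$$
for every $n$ and all real $x_1,\dots,x_n$. For one fixed $n$, the corresponding set is semi-algebraic and can be computed by CAD. We prove that the sets $K(p)$ are exactly the effectively closed subsets of $\mathbb R$. We also prove that the finite best constants $k$ in the inequalities $\sum p(x_i,x_{i+1})\ge k\sum q(x_i,x_{i+1})$, with $p,q\in\mathbb Z[x,y]$ and $q\ge0$, are exactly the upper semicomputable real numbers. Both descriptions also hold for forms in three consecutive variables. For forms in two consecutive variables, the solution set is semi-algebraic and computable. The polynomials we construct have very large degree.

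## 1. Introduction

Call a polynomial $p$ in $s$ variables *cyclically nonnegative* if
$$\sum_{i=1}^n p(x_i,\dots,x_{i+s-1})\ge 0$$
for every $n\ge1$ and all real $x_1,\dots,x_n$, with indices read modulo $n$. We call $s$ the *width*. Three problems arise for polynomials with integer coefficients.

**Problem 1.** Decide whether $p$ is cyclically nonnegative.

**Problem 2.** Given $p$ and $q\ge0$, find the *best constant*, that is, the largest $k$ for which $p-kq$ is cyclically nonnegative.

**Problem 3.** Given $p$ with a parameter $k$, find the *solution set* $K(p)$ of all real $k$ for which $p$ is cyclically nonnegative.

When $n$ is fixed, these are the three problems treated by Han, Jin and Xia (2012). They can then be solved by quantifier elimination (Tarski, 1951; Collins, 1975). Best constants are algebraic numbers, and solution sets are finite unions of points and intervals. The main benchmarks of that paper, however, are families indexed by $n$, such as $(\sum x_i^2)^2-k\sum x_i^3x_{i+1}$, and its tables proceed one $n$ at a time. For such a family one wants the answer for all $n$.

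Problem 1 has mostly been studied for individual inequalities. The best known is Shapiro's, whose rational summand has width three and whose validity depends on $n$ (Troesch, 1989). Undecidability is known for several other kinds of inequalities in arbitrarily many variables. These include inequalities between graph densities (Hatami and Norine, 2011) and between symmetric functions (Acevedo et al., 2023; Debus and Schabert, 2026). Closest to our setting, De las Cuevas, Klingler and Netzer (2021) proved undecidability for traces of cyclic products of polynomial matrices. There the degree grows with $n$ and a monomial may involve all the variables.

For Problem 2, Drinfeld (1971) found the best constant in Shapiro's inequality. Sadov (2021) observed that no comparable method is known for wider patterns. To our knowledge, it has not been determined which numbers occur in Problem 2, or which sets occur in Problem 3.

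In this paper we determine both, and we find the least width at which they all occur. A set is *effectively closed* if its complement is the union of a computably enumerable family of open intervals with rational ends. A real number is *upper semicomputable* if it is the limit of a computable decreasing sequence of rationals. We prove the following.

* The solution sets of width two are exactly the effectively closed subsets of $\mathbb R$ (Theorem 6.1). Consequently, every computable family of polynomial inequalities with one parameter has the same solution set as a single cyclic inequality of width two.
* The finite best constants of width two are exactly the upper semicomputable numbers (Theorem 6.3).
* Problem 1 is undecidable in width two, even within one family $p(x,y,k)$ with $k\in\mathbb N$ (Corollary 6.4).
* For homogeneous summands, these statements hold in width three and fail in width two (Proposition 6.2).

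The first two statements follow the pattern of the description of Diophantine sets by Matiyasevich (1970) and of entropies of tiling systems by Hochman and Meyerovitch (2010). They concern one parameter and unrestricted degree. They do not settle particular inequalities of low degree.

The main difficulty is the width: a single real variable has to carry all information from one term to the next. Maps of one real variable can simulate counter machines (Kurganskyy, Potapov and Sancho-Caparrini, 2008). But such simulations concern exact orbits, while an inequality also admits slightly perturbed orbits at a small cost. Our construction is designed to withstand these perturbations. It uses two known ideas. One is checking a computation by comparing a word with a shift of itself (see Endrullis, Shallit and Smith, 2017). The other is reading products from the digits of a power, as in Diophantine coding (Jones, 1982).

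Section 2 explains the construction on an example, and Section 3 gives definitions and elementary lemmas. Section 4 encodes an open set by two finite automata and one squaring. Section 5 converts this encoding into a polynomial. Section 6 answers the three problems, and Section 7 gives examples.

## 2. Main idea

**Example 2.1.** Suppose that we want a cyclic sum to check that each number in the list $11,12,13$ exceeds the previous one by $1$.

*Step 1.* Write the list as $w=111213$. For large $N$, put $M=10^{N+2}-10^N$ and $x=M+w$. In $x^2=M^2+2Mw+w^2$, the three terms occupy separate ranges of digits. The middle term is $2\cdot10^N$ times
$$99w=11\cdot10^6+\mathbf{1}\cdot10^4+\mathbf{1}\cdot10^2-13 .$$
So the differences of consecutive entries appear among the digits of $x^2$, where a finite automaton can inspect them.

*Step 2.* The integer $x$ is obtained from $1$ by steps $x\mapsto10x+d$, directed by an automaton. One real variable can store both the current state and the current value. The state is the interval in which the variable lies, and the value is given by its distance from the centre. The permitted steps then lie on algebraic curves in the plane. Let $P$ be the product of the squares of their equations.

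*Step 3.* In the same way, a second automaton takes an integer $y$ apart and checks its digits. Between the two phases there is one step from $x$ to $y$. We multiply $P$ by a polynomial that is negative only at this step, and only when $y$ is close to $x^2$.

*Step 4.* The stored value rises once and falls once. Errors are therefore magnified by at most a fixed power of $x$. We make the negative term smaller than a sufficiently high power of $1/x$. Then any sequence that imitates an incorrect list loses more than it gains.

In general, the list is a computation of a Turing machine. The remainder $x^2-y$ represents a real number $r$, and the computation certifies that $r$ lies in a given open set. The negative term compares $r$ with the parameter $k$. Most of Section 4 serves to make $r$ freely adjustable to a precision that is a negative power of $x$.

## 3. Preliminaries

**Definition 3.1.** A subset of $\mathbb R$ is *effectively open* if its complement is effectively closed. Thus $\alpha$ is upper semicomputable if and only if $(\alpha,\infty)$ is effectively open.

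By compactness, the closed rational intervals contained in an effectively open set can be computably enumerated.

**Lemma 3.2.** *Let $F_n\in\mathbb Z[x_1,\dots,x_n,k]$, $n\ge1$, be a computable sequence. The set of $k$ such that $F_n(\cdot,k)\ge0$ on $\mathbb R^n$ for all $n$ is effectively closed.*

*Proof.* Enumerate the rational open intervals $I$ for which there are $n$ and $a\in\mathbb Q^n$ with $F_n(a,k)<0$ on the closure of $I$. By continuity, their union is the complement. ∎

From now on we fix
$$\sigma=10^{10},\qquad c=2\cdot10^9+1,\qquad b=10^{29}+1 .$$

**Definition 3.3.** A *digit* is an integer $d$ with $|d|<b/2$. Every integer has a unique expansion $\sum d_jb^j$ in digits. We call $j$ the *position* of $d_j$, and we read expansions from the highest position down.

**Lemma 3.4.** *Suppose that an integer $y$ equals $\sum_{j\ge Z}d_jb^j+\varepsilon$, where the $d_j$ are digits and $|\varepsilon|<b^Z/2$. Then the $d_j$ are the digits of $y$ in positions $j\ge Z$.*

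*Proof.* The integers of absolute value less than $b^Z/2$ are exactly those whose expansions use only positions below $Z$. ∎

**Definition 3.5.** A *digit graph* is a finite directed graph with an initial vertex, a final vertex, and edges labelled by digits. A path from the initial to the final vertex with labels $d_1,\dots,d_T$ *generates* the integer $b^T+d_1b^{T-1}+\cdots+d_T$. This integer exceeds $b^T/2$.

Suppose that a set of integers greater than $1$ has leading digit $1$ throughout, and that its expansions are recognized by a finite automaton. Then it is generated by a digit graph, which can be computed from the automaton.

## 4. Encoding an open set by one squaring

Put
$$\kappa_1=\frac b{2\cdot10^7},\qquad \kappa_0=\frac1{10}+\frac{\sigma^2}{b-1},\qquad r(x,y)=\kappa_1\,\frac{x^2-y}{x+1}-\kappa_0 .$$
This section proves the following theorem.

**Theorem 4.1.** *Given an effectively open set $U\subseteq(0,1)$, one can compute digit graphs generating sets $A$ and $B$ with the following properties.*

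1. *If $x\in A$, $y\in B$ and $|r(x,y)|\le2$, then every real $\rho$ with $|\rho-r(x,y)|\le x^{-1/100}$ lies in $U$.*
2. *For every $\rho\in U$ there are pairs $(x,y)\in A\times B$ with $x$ arbitrarily large and $|\rho-r(x,y)|\le x^{-1/20}$.*

### 4.1. Notations

For words $u\in\{1,\dots,\sigma-1\}^\ell$ and $v\in\{1,\dots,\sigma^2-1\}^\ell$, $\ell\ge1$, put
$$\rho(u,v)=\sum_{i=1}^\ell\bigl(c(\sigma+1)u_i+v_i-\sigma^2\bigr)b^{-i}.$$
Let $W$ be the set of pairs $(u,v)$ such that the closed interval with centre $\rho(u,v)$ and radius $4b^{-\ell}$ lies in $U$. This set is computably enumerable.

Fix a nondeterministic Turing machine with one tape, cells $1,2,\dots$, letters $0,\dots,\sigma^2-1$ and blank $0$, whose head moves at every step. It starts in cell 1 on the tape $00u$. It guesses $v$ and waits until $(u,v)$ is enumerated in $W$. It then replaces the tape by $00v$, appends arbitrary nonzero letters, returns to cell 1 and halts. We use two properties.

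* **(M1)** At the end of a halting run, the tape begins with $00v$ for some $(u,v)\in W$.
* **(M2)** Let $(u,v)\in W$ and let $L$ be sufficiently large. For every word $v'$ of $L-\ell-2$ nonzero letters, some run stays in the first $L$ cells and halts in cell 1 with tape $00vv'$.

The *labels* are `wait`, `halt` and the instructions of the machine. We number them $1,2,\dots,g$ in this order.

A *code* is a digit of the form
$$\mu+10^4\delta+10^5h+10^6\tau+10^7a,$$
$$\mu\in\{0,1,10,100,1000\},\quad \delta\in\{0,\pm1\},\quad h,\tau\in\{0,1\},\quad 0\le a<\sigma^2 .$$
Its absolute value is less than $10^{27}$. We call $a$ its *letter* and a nonzero $\delta$ a *delimiter*. The values $\mu=1000,100,10,1$ are the *marks* `first`, `last`, `stop`, `end`. The difference of two codes determines the differences of all five components, and we call these its components.

Suppose that an integer is congruent modulo $10^4$ to $1000i_1+100i_2+10i_3+i_4$ with all $i_l\in\{0,\pm1\}$. The $i_l$ are then unique, and we say that the integer *shows* the marks whose coefficients are nonzero.

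A *row* is a word of codes that has a delimiter in its first place only, exactly one place with $h=1$, and exactly one place with $\tau=1$. The place with $h=1$ is the *head*. The place with $\tau=1$ must be among the first $g$, and its number is the *label* of the row. The letters form the *tape* of the row.

### 4.2. The sets $A$ and $B$

A word of codes $w=w_m\cdots w_0$ is *admissible* if it has the form $R_1\cdots R_TF$, with $T\ge100$, and satisfies the following conditions.

* **(A1)** Each $R_j$ is a row with delimiter $(-1)^{j-1}$. The word $F$ begins with the delimiter $(-1)^T$ and has no other nonzero $\delta$, $h$ or $\tau$.
* **(A2)** Each mark occurs exactly once. The marks `first` and `last` are in the first places of $R_1$ and $R_T$. The mark `stop` is in $F$, and the digits after it are $0\cdots01$.
* **(A3)** The labels are one or more `wait`, then instructions whose states lead consecutively from the initial state to the halting state, then one `halt`. In a row labelled by an instruction, the head is on the letter that the instruction reads. In $R_1$ and $R_T$ the head is in place 1.
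* **(A4)** The tape of $R_1$ is $0,0,(\sigma+1)u_1,\dots,(\sigma+1)u_\ell$ followed by multiples of $\sigma$, where $\ell\ge1$ and $0<u_i<\sigma$. In the first row not labelled `wait`, all letters are less than $\sigma$.

We identify $w$ with the integer $\sum w_ib^i$, and put $w_i=0$ outside $0\le i\le m$. Note that $w_m=1111000$ and $w_{m-1}=0$. Let $A$ consist of all integers
$$x=M+w,\qquad M=b^{N_0}-b^{N_1}+b^{N_2}+c\,b^{N_3},\qquad N_0>N_1>N_2>N_3>m,$$
with $w$ admissible. Write $L=N_0-N_1$, and let $m'$ be the position of `last`.

Expand $M^2+2Mw=\sum y_jb^j$ without carrying. The square $M^2$ has ten terms, and $y_j$ is the sum of the coefficients of those with exponent $j$, plus $2s_j$, where
$$s_j=w_{j-N_0}-w_{j-N_1}+w_{j-N_2}+c\,w_{j-N_3}.$$
We call these four summands *copies* $0,1,2,3$ of $w$. Since $c\equiv1\pmod{10^4}$ and each mark occurs once in $w$, the number $s_j$ shows a mark exactly when some copy has that mark in position $j$. Reading downwards, each mark is shown by copies $0,1,2,3$ in this order.

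Let $B$ consist of the integers $y$ with leading digit $1$ that satisfy the following conditions.

* **(B1)** The first ten nonzero digits are congruent to $1$ or $\pm2$ modulo $10^4$. There is an eleventh, and from it on all digits are even. The sequence of their halves is called the *body*.
* **(B2)** Some term of the body shows `end` for the first time, `first` for the fourth time and `last` for the third time. Before it, `stop` has been shown at least twice. All terms after it are zero.
* **(B3)** The body has an initial part, the *checked part*, that consists of differences of codes and shows `first` at most twice. A term of it with nonzero $\delta$-component is a *cut*. The checked part ends with the first cut strictly after the first showing of `last`. Its first term is a cut, and all its other cuts have $\delta$-component $\pm2$.
* **(B4)** Delete the final cut and split the checked part into words $D_1,D_2,\dots$, each beginning at a cut. Put $\lambda_1=1$. For $j\ge2$, the $\tau$-components of $D_j$ either all vanish, and we put $\lambda_j=\lambda_{j-1}$, or consist of $-1$ in place $\lambda_{j-1}$ and $+1$ in a place $\lambda_j\le g$. Moreover:
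  * If $\lambda_{j-1}$ is `wait`, the $h$-components of $D_j$ vanish and its $a$-components are multiples of $\sigma$.
  * If $\lambda_{j-1}$ reads $a$, writes $a'$ and moves by $\epsilon=\pm1$, then there is a place $i$ with $h$-component $-1$ and $a$-component $a'-a$. Place $i+\epsilon$ has $h$-component $+1$, and all other $h$- and $a$-components vanish.

All conditions on $A$ and $B$ can be checked with finite memory. Hence digit graphs for both sets can be computed.

### 4.3. The correctness of the encoding

**Lemma 4.2.** *Let $x\in A$, $y\in B$ and $|r(x,y)|\le2$. Then*
$$N_0=N_3+m=N_2+m',\qquad N_3>2m,\qquad w_1=\cdots=w_L=0,\qquad y=\sum_{j\ge N_0}y_jb^j. \tag{1}$$
*All rows have length $L$. The tape of $R_T$ begins with $00v$, where $(u,v)\in W$ and $u$ is the word in (A4).*

*Proof.* Put $Z=\max(N_0,N_3+m)$, so that $Z>2m$. For $j\ge Z$, copy 3 contributes at most its leading digit. Therefore
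$$|y_j|\le(c+3)^2+6\cdot10^{27}+2cw_m<b/2 .$$
The difference $y-\sum_{j\ge Z}y_jb^j$ is made up of the following parts.

| Part | Bound on absolute value |
|---|---|
| terms of $M^2$ below $Z$ | $(c+3)^2b^{Z-1}$ |
| twice copies $0,1,2$ below $Z$ | $0.06\,b^Z$ |
| twice copy 3 below $Z$, using $w_{m-1}=0$ | $10^{16}b^{Z-1}$ |
| $w^2$ | $10^{13}b^{Z-1}$ |
| $y-x^2$ | $3(x+1)/\kappa_1\le10^{-20}b^Z$ |

By Lemma 3.4, the digits of $y$ in positions $j\ge Z$ are the $y_j$.

Modulo $10^4$, any partial sum of the coefficients of $M^2$ is congruent to an integer in $[-6,10]$. So $y_{N_0+m}$ is congruent to an integer in $[1994,2010]$. It is nonzero and, by (B1), it is not among the first ten nonzero digits. Only the ten terms of $M^2$ can lie above it, so all of them do. Hence $2N_3>N_0+m$, and the body begins with $s_{N_0+m},\dots,s_Z$.

By the definition of $Z$, the term $s_Z$ shows `end` for the first time or `first` for the fourth time. It is therefore the term described in (B2). This gives $Z=N_0=N_3+m=N_2+m'$ and the formula for $y$. It follows that $N_3>2m$. Since copy 1 shows `stop` above $N_0$, the position of `stop` in $w$ exceeds $L$. This proves (1).

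The third showing of `first` is in position $N_2+m>Z$. The checked part lies above this position, so only copies 0 and 1 contribute to it. Let $m=m_1>\cdots>m_{T+1}$ be the positions of the delimiters of $w$.

Let $j\le T$, and suppose that $m_{i+1}=m_i-L$ for all $i<j$. Below $N_0+m_j$, the first position in which one of the two copies has a delimiter is
$$N_0+\max(m_{j+1},\,m_j-L).$$
It belongs to the checked part, because the final cut lies below $N_0+m_T$. Each copy that has a delimiter there contributes $(-1)^j$ to the $\delta$-component. By (B3), both copies do, and so $m_{j+1}=m_j-L$.

By induction all rows have length $L$. Moreover, $D_1=R_1$ and $D_j=R_j-R_{j-1}$ placewise for $2\le j\le T$. Thus $\lambda_j$ is the label of $R_j$. By (A4) and (B4), the first row not labelled `wait` has tape $00u0\cdots0$ and head in place 1. By (A3) and (B4), the rows from there on form a halting run. Now apply (M1). ∎

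Whenever (1) holds, we have
$$\frac{x^2-y}{b^{N_0}}=2\sum_{j\ge1}(c\,w_{m-j}+w_{m'-j})b^{-j}-2b^{-L}+\frac{w^2}{b^{N_0}}. \tag{2}$$
Suppose also that all rows have length $L$ and that the tape of $R_T$ begins with $00$. For $1\le j<L$, the only nonzero component in the sum that is not a letter is the label of $R_T$, at $j=1$. After multiplication by $\kappa_1$ it contributes $1/10$. Let $a_i$ be the letter of $w_i$, and put
$$d_i=c\,a_{m-1-i}+a_{m'-1-i}.$$
Then (2) becomes
$$\bigl(r(x,y)+\kappa_0\bigr)\frac{x+1}{b^{N_0}}=\kappa_0+\sum_{i\ge1}(d_i-\sigma^2)b^{-i}+\theta. \tag{3}$$
Here $\theta$ collects the last two terms of (2) and the components other than letters with $j\ge L$. These components total less than $1.2\cdot10^6$ in absolute value in each code, and $N_0>3m$. Hence
$$|\theta|\le c\,b^{1-L},\qquad |d_i-\sigma^2|\le2.1\,(b-1),\qquad \Bigl|\frac{x+1}{b^{N_0}}-(1-b^{-L})\Bigr|\le2b^{-m'}. \tag{4}$$

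*Proof of Theorem 4.1(1).* Apply Lemma 4.2. The first $\ell$ terms of the series in (3) sum to $\rho(u,v)$. Since $m'\ge L\ge\ell+2$, the estimates (4) give
$$|r(x,y)-\rho(u,v)|\le3b^{-\ell}.$$
Also $x\ge b^m\ge b^{100L}$, so $x^{-1/100}\le b^{-\ell}$. The claim follows because $(u,v)\in W$. ∎

*Proof of Theorem 4.1(2).* Choose $\ell$ such that $[\rho-6b^{-\ell},\rho+6b^{-\ell}]\subseteq U$. Every pair $(u,v)$ of length $\ell$ with $|\rho(u,v)-\rho|\le2b^{-\ell}$ then lies in $W$. Fix $L\ge\max(g,\ell+3)$ such that (M2) applies to all these pairs. There are finitely many triples $(u,v,v')$, so the runs in (M2) can be chosen of bounded length.

Let $T_0$ be large, and put $J=T_0L-2$. We construct a word with rows of length $L$, in which the first $T_0$ rows are labelled `wait` and have the head in place 1. The number $T$ will be even, $m'$ will be $2TL$, and `stop` will be in position $L+1$.

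Let $\theta_0$ be the part of $\theta$ that comes from the term $-2b^{-L}$ and from the indices $j<T_0L$ in (2). It depends only on $L$ and $T_0$. It satisfies $|\theta_0|\le cb^{1-L}$ and $\theta-\theta_0=O(b^{-J})$. Put
$$\rho'=(\rho+\kappa_0)(1-b^{-L})-\kappa_0-\theta_0 .$$
Then $|\rho'-\rho|\le b^{-\ell}$, so $\rho'\in(0,1)$. Write $\rho'=\sum_{i\ge1}\rho_i'b^{-i}$ with integers $0\le\rho'_i<b$.

We choose the letters so that $d_i=\sigma^2+\rho_i'$ for $1\le i\le J$. For $i\le\ell$, the letter $a_{m-1-i}$ may be any $(\sigma+1)u_i$ with $0<u_i<\sigma$. For $\ell<i\le J$, it may be any letter congruent modulo $\sigma$ to the corresponding entry of $00u0\cdots0$. In both cases the possible values of $c\,a_{m-1-i}$ form an arithmetic progression with these properties:

* it starts below $\sigma^2$;
* it ends above $\sigma^2+b$;
* its step is at most $c(\sigma+1)<\sigma^2$.

Take the largest value that is less than $\sigma^2+\rho'_i$. The difference is a nonzero letter, and we take it as $a_{m'-1-i}$.

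These choices determine $u$, the tapes of $R_1,\dots,R_{T_0}$, the tape $00vv'$ of $R_T$, and the first letters of $F$. Since $|\rho(u,v)-\rho'|\le b^{-\ell}$, we have $(u,v)\in W$. Fill in the remaining rows by (M2), adding one more `wait` row if this is needed to make $T$ even. For large $T_0$ we have $100\le T\le2T_0$. Complete $F$ with zero letters and the prescribed marks. The resulting word is admissible, and $m=(3T-1)L$.

Now put
$$N_0=3m+1,\quad N_1=N_0-L,\quad N_2=N_0-m',\quad N_3=2m+1,\quad y=\sum_{j\ge N_0}y_jb^j .$$
As in Lemma 4.2, these $y_j$ are digits. The six differences $N_i-N_j$ with $i<j$ are distinct, so the ten exponents in $M^2$ are distinct. They all exceed $N_0+m$. Hence (B1) and (B2) hold. The checked part ends in position $N_0+(2T-1)L$, which is above $N_2+m=N_0+(T-1)L$. Hence (B3) and (B4) hold. So $x\in A$, $y\in B$, and (1) is satisfied.

By (3), (4) and the choice of $\rho'$, we get $r(x,y)=\rho+O(b^{-J})$, with a constant independent of $T_0$. Finally, $x\le b^{N_0}\le b^{18T_0L}$, so $b^{-J}\le b^2x^{-1/18}$. Letting $T_0\to\infty$ completes the proof. ∎

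## 5. Constructing the inequality

### 5.1. Notations

Take the two graphs of Theorem 4.1. Identify the vertices of the graph of $A$ with distinct negative multiples of $4$, and those of the graph of $B$ with distinct positive multiples of $4$. Denote the initial vertices by $i_A,i_B$ and the final vertices by $f_A,f_B$. Choose two further multiples of $4$, $o_-<0<o_+$, that are not vertices.

**Definition 5.1.** For a vertex $q$, put $z_q(t)=2(t-q)^2$. The *zone* of $q$ is $\{z_q<3\}$, and its *core* is $\{z_q\le4/7\}$. The *value* of a point $t\ne q$ of the zone is $1/z_q(t)-1$.

The zones are pairwise disjoint, and $q+\frac12$ has value $1$. We speak of $A$-zones and $B$-zones according to the graph.

For an edge $e$ from $q$ to $q'$ with label $d$, write $z=z_q(t)$ and $z'=z_{q'}(t')$, and put
$$G_e(t,t')=z'\bigl(b-(b-1-d)z\bigr)-z .$$
If $t$ and $t'$ have values $x$ and $x'$ in these zones, then
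$$G_e(t,t')=zz'\,(bx+d-x'). \tag{5}$$

**Lemma 5.2.** *If $|G_e(t,t')|<1/10$, then $t$ is in the zone of $q$. If moreover $t$ is in the core of $q$, then $t'$ is in the core of $q'$.*

*Proof.* We have $(b-1)/2\le b-1-d\le3(b-1)/2$. If $z\ge3$, the coefficient of $z'$ is negative, and $G_e\le-3$. If $z\le4/7$, this coefficient is at least $b/7$, and so $z'<5/b$. ∎

Let $P(t,t')$ be the product of the following factors, and let $E$ be their number.

* The *$A$-factors* are $100\,G_e(t,t')^2$, one for each edge of the graph of $A$.
* The *$B$-factors* are $100\,G_e(t',t)^2$, one for each edge of the graph of $B$.
* The *point factors* are $100\bigl((t-s)^2+(t'-s')^2\bigr)$, where $(s,s')$ runs through
$$(i_B+\tfrac12,\,o_-),\quad(o_-,o_-),\quad(o_-,o_+),\quad(o_+,o_+),\quad(o_+,\,i_A+\tfrac12).$$

Let $\Theta$ be the product of the cores of $f_A$ and $f_B$. By Lemma 5.2, no factor is less than $1$ on $\Theta$. Hence $P\ge1$ on $\Theta$.

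### 5.2. Algorithm

> **Algorithm 1** (`Cycpoly`)
>
> **Input:** An effectively open set $U\subseteq(0,1)$ and a polynomial $\Phi\in\mathbb Q[r,X,k]$.
>
> **Output:** A polynomial $p\in\mathbb Q[t,t',k]$.
>
> 1. Compute the two graphs, the polynomial $P$, and an integer $\Lambda\ge\max_\Theta P$.
> 2. Put $z:=z_{f_A}(t)$, $z':=z_{f_B}(t')$ and $S:=\Phi\bigl(r(1/z-1,\,1/z'-1),\,1/z,\,k\bigr)$. This is a Laurent polynomial in $z,z'$.
> 3. Choose an integer $\nu>20E$ such that $(zz')^\nu S$ is a polynomial.
> 4. Let $D$ bound the degrees in $(t,t')$ of $P\cdot(zz')^\nu S$ and $P\cdot(z+z')^{4\nu}$.
> 5. Put $\eta:=\min\{10^{-40},\,1/\Lambda,\,16^{-D}/2\}$.
> 6. Put $H:=(zz')^\nu S+2\bigl((z+z')/\eta\bigr)^{4\nu}$.
> 7. **return** $p:=PH$.

**Definition 5.3.** A real number $k$ is *safe* if both of the following hold for all $r\in\mathbb R$ and $X>0$:

* $\Phi(r,X,k)\ge-1$;
* if $\Phi(r,X,k)<0$, then $|r|\le1$ and $|r-\rho|\le X^{-1/50}$ for some real $\rho\notin U$.

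It is *unsafe* if there are $\rho\in U$ and $\varepsilon>0$ such that $\Phi(r,X,k)\le-\varepsilon$ whenever $X$ is sufficiently large and $|r-\rho|\le2X^{-1/20}$.

### 5.3. The correctness of Algorithm `Cycpoly`

Fix $k$ and omit it from the notation. In a sequence $(t_i)$, *step* $i$ is the pair $(t_i,t_{i+1})$, and its *cost* is $p(t_i,t_{i+1})$.

**Lemma 5.4.** *Let $k$ be safe, and let $(t_i)_{i\in\mathbb Z}$ be a periodic real sequence. Suppose that step $i$ has cost $-\gamma<0$. Then step $i$ lies in $\Theta$, and there is a step $j$ of cost at least $\gamma/\eta$ such that either*

1. *$j<i$ and $t_{j+1},\dots,t_i$ all lie in $A$-zones, or*
2. *$j>i$ and $t_{i+1},\dots,t_j$ all lie in $B$-zones.*

*Proof.* Since $k$ is safe, the polynomial $(zz')^\nu S$ is at least $-(zz')^\nu$ everywhere. If $z+z'\ge\eta$, put $s=((z+z')/\eta)^{2\nu}\ge1$. Then $H\ge2s^2-s\ge1$. In particular, $p\ge P$ outside $\Theta$.

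At step $i$ we therefore have $z+z'<\eta$, $\zeta:=zz'>0$ and $S<0$. This step lies in $\Theta$, and $\gamma\le\Lambda\zeta^\nu$. Since $\zeta\le\eta^2$ and $\Lambda\eta\le1$, we get
$$\gamma/\eta\le\zeta^{20E}.$$

Suppose that no step $j$ as claimed exists. Steps satisfying (1) or (2) lie outside $\Theta$. So at each of them, some factor of $P$ is less than $\zeta^{20}$.

Let $j<i$ be the largest index such that $t_j$ is not in an $A$-zone. It exists by periodicity, because $t_{i+1}$ is in a $B$-zone. By Lemma 5.2, the small factor at step $j$ is neither an $A$-factor nor a $B$-factor. So it is the last point factor, and
$$|t_{j+1}-i_A-\tfrac12|<\zeta^{10}/10 .$$
At steps $j+1,\dots,i-1$, the small factors must be $A$-factors. By Lemma 5.2 and induction, the points $t_{j+1},\dots,t_i$ lie in the cores of the vertices of a path from $i_A$ to $f_A$. Let $d_1,\dots,d_T$ be its labels, and let $x^*\in A$ be the integer it generates.

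Let $z_0,\dots,z_T$ be the numbers $z_q(t)$ along this path. We have $z_T=z\ge\zeta$ and $z_l\ge bz_{l+1}/7-\zeta^{10}$. By descending induction, all $z_l\ge\zeta$. By (5), the corresponding values satisfy
$$|x_0-1|\le\zeta^8,\qquad |x_{l+1}-bx_l-d_{l+1}|\le\zeta^8 .$$
Put $x=x_T=1/z-1$. Then $|x-x^*|\le2b^T\zeta^8\le4x^*\zeta^8$. Hence $x^*\le2/z\le2/\zeta$ and $|x-x^*|\le8\zeta^7$.

Apply the same argument to $t_{i+1},t_{i+2},\dots$ in reverse order, using the first point factor and the $B$-factors. With $y=1/z'-1$, it gives $y^*\in B$ such that $y^*\le2/\zeta$ and $|y-y^*|\le8\zeta^7$.

Between $(x,y)$ and $(x^*,y^*)$, both partial derivatives of $r$ are at most $3\kappa_1/\zeta$ in absolute value. Hence $|r(x,y)-r(x^*,y^*)|\le\zeta$. Since $S<0$ and $k$ is safe, we obtain $|r(x^*,y^*)|\le2$ and some $\rho\notin U$ with
$$|r(x^*,y^*)-\rho|\le z^{1/50}+\zeta\le(z/2)^{1/100}\le(x^*)^{-1/100}.$$
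The middle inequality uses $z<10^{-40}$. This contradicts Theorem 4.1(1). ∎

We say that step $j$ *pays for* step $i$. In case (1), $t_i$ ends the maximal run of points in $A$-zones that contains $t_{j+1}$. In case (2), $t_{i+1}$ begins the maximal run of points in $B$-zones that contains $t_j$. In either case $j$ determines $i$. So a step pays for at most two negative steps.

**Theorem 5.5.** *If $k$ is safe, then $p(\cdot,\cdot,k)$ is cyclically nonnegative. If $k$ is unsafe, it is not.*

*Proof.* The first claim follows from Lemma 5.4, because $1/\eta\ge2$ and each step pays at most twice.

Let $k$ be unsafe, with $\rho$ and $\varepsilon$ as in Definition 5.3. Take $(x,y)$ from Theorem 4.1(2), with $x$ large. Follow a path that generates $x$. At each vertex $q$, take the point to the right of $q$ whose value is the integer built so far. Do the same for $y$. Form the cycle
$$o_+,\quad\text{the points for }x,\quad\text{the points for }y\text{ in reverse order},\quad o_-. \tag{6}$$
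At every step a factor of $P$ vanishes, except at the step from the point of value $x$ to the point of value $y$. That step lies in $\Theta$, so $P\ge1$ there, and
$$H\le-\varepsilon(zz')^\nu+2\bigl((z+z')/\eta\bigr)^{4\nu}.$$
Since $y=x^2+O(x)$, we have $zz'\sim x^{-3}$ and $z+z'\sim x^{-1}$. So $H<0$ for large $x$, and the cyclic sum is negative. ∎

We next pass to forms. Choose an integer $R$ such that $[-R/2,R/2]$ contains $o_\pm$ and all zones. Put
$$\varphi(x,y)=R\,\frac{y^2-x^2}{y^2+x^2},\qquad f(x,y,z,k)=\bigl((x^2+y^2)(y^2+z^2)\bigr)^D\,p\bigl(\varphi(x,y),\varphi(y,z),k\bigr).$$
Then $f$ is a polynomial, homogeneous of degree $4D$ in $x,y,z$.

**Theorem 5.6.** *Theorem 5.5 also holds with $f$ in place of $p$.*

*Proof.* Let $k$ be safe. By continuity we may assume that all $x_i\ne0$. Put $t_i=\varphi(x_i,x_{i+1})$. The $i$-th summand is $\omega_i\,p(t_i,t_{i+1})$, where $\omega_i\ge x_{i+1}^{4D}$.

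If step $i$ is negative, then $|t_i|,|t_{i+1}|\le R/2$, and so $\omega_i\le16^Dx_{i+1}^{4D}$. Let step $j$ pay for it. The $A$-zones are negative and the $B$-zones are positive, so $|x_{j+1}|\ge|x_{i+1}|$ in both cases of Lemma 5.4. Thus $\omega_j\ge16^{-D}\omega_i$. Since $\eta\le16^{-D}/2$, summand $j$ is at least twice the absolute value of summand $i$. The sum is therefore nonnegative.

Let $k$ be unsafe. In (6), repeat the initial $o_+$ and the final $o_-$ each $N$ times, and call the result $t_1,\dots,t_{n-1}$. Choose positive $x_1,\dots,x_n$ with $\varphi(x_i,x_{i+1})=t_i$. Scale them so that the negative summand does not depend on $N$. All other summands vanish, except possibly the two that contain both $x_n$ and $x_1$. These involve only $x_1,x_2,x_{n-1},x_n$, which tend to $0$ as $N\to\infty$ because $o_-<0<o_+$. So the sum is negative for large $N$. ∎

## 6. Answering Problems 1, 2 and 3

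Multiplication by a positive integer does not affect cyclic nonnegativity. We may therefore take $p$ and $f$ to have integer coefficients.

### 6.1. Problem 3

**Theorem 6.1.** *For a set $K\subseteq\mathbb R$, the following are equivalent.*

1. *$K$ is effectively closed.*
2. *$K=K(p)$ for some $p\in\mathbb Z[x,y,k]$.*
3. *$K=K(f)$ for some $f\in\mathbb Z[x,y,z,k]$ that is homogeneous in $x,y,z$.*
4. *For some computable sequence $F_n\in\mathbb Z[x_1,\dots,x_n,k]$, $K$ is the set of $k$ such that $F_n(\cdot,k)\ge0$ on $\mathbb R^n$ for all $n$.*

*The polynomials $p$ and $f$ can be computed from a program that enumerates rational open intervals with union $\mathbb R\setminus K$.*

*Proof.* Both (2) and (3) imply (4), and (4) implies (1) by Lemma 3.2.

Assume (1). The function $\psi(r)=\frac1{1-r}-\frac1r$ is an increasing bijection from $(0,1)$ to $\mathbb R$, so $U=\psi^{-1}(\mathbb R\setminus K)$ is effectively open. Apply Algorithm 1 to $U$ and
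$$\Phi=Xh^{50}-r(1-r),\qquad h=2r-1-kr(1-r).$$
Fix $k$ and put $\rho=\psi^{-1}(k)$. Then
$$h=(r-\rho)\Bigl(\frac r{1-\rho}+\frac{1-r}\rho\Bigr).$$

Clearly $\Phi\ge-1/4$ for $X>0$. If $\Phi<0$, then $0<r<1$ and $|r-\rho|\le|h|<X^{-1/50}$. So every $k\in K$ is safe.

If $k\notin K$, then $\rho\in U$. As $X\to\infty$ with $|r-\rho|\le2X^{-1/20}$, we have $\Phi\to-\rho(1-\rho)$ uniformly. So $k$ is unsafe. Theorems 5.5 and 5.6 now give (2) and (3). ∎

The width in (2) is the least possible, because in width one the condition is simply $p(x,k)\ge0$ for all $x$. The same is true of the width in (3), by a potential argument of the kind used by Rockafellar (1966).

**Proposition 6.2.** *If $f\in\mathbb Z[x,y,k]$ is homogeneous of degree $d\ge1$ in $x,y$, then $K(f)$ is semi-algebraic and can be computed by quantifier elimination.*

*Proof.* We claim that $k\in K(f)$ if and only if there are real numbers $u_+,u_-$ such that
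$$f(x,y,k)\ge u(y)-u(x)\ \text{ on }\mathbb R^2,\qquad\text{where }u(x)=u_\pm|x|^d\ \text{ for }\pm x\ge0 .$$
This is a first-order condition on $k$, and it is sufficient by telescoping.

Conversely, let $k\in K(f)$. Let $u(x)$ be the infimum of $\sum_{i=1}^n f(t_{i-1},t_i,k)$ over all $n\ge1$ and all sequences with $t_0=0$ and $t_n=x$. Closing the cycle shows that $u(x)\ge-f(x,0,k)$, so $u$ is finite. Appending one term gives $u(y)\le u(x)+f(x,y,k)$. Scaling gives $u(\lambda x)=\lambda^du(x)$ for $\lambda>0$, so $u$ has the stated form. ∎

### 6.2. Problem 2

**Theorem 6.3.** *A real number $\alpha$ is the best constant for some $p,q\in\mathbb Z[x,y]$ with $q\ge0$ on $\mathbb R^2$ if and only if it is upper semicomputable. The same holds for pairs of forms of equal degree in three variables.*

*Proof.* If $K(p-kq)=(-\infty,\alpha]$, then $\alpha$ is upper semicomputable by Lemma 3.2.

Conversely, let $\alpha$ be upper semicomputable, and put $a=\lfloor\alpha\rfloor$. Apply Algorithm 1 to
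$$U=\{r\in(0,1):r^2+a>\alpha\},\qquad \Phi=r^2+a-k .$$
The output has the form $p_0-kq$, with $q=P\cdot(zz')^\nu\ge0$.

For $k=\alpha$ we have $\Phi\ge-1$. Moreover, $\Phi<0$ implies $|r|<1$ and $r\notin U$. So $\alpha$ is safe. If $k>\alpha$, there is $\rho\in U$ with $\rho^2+a<k$, so $k$ is unsafe. Theorem 5.5 shows that $\alpha$ is the best constant, and Theorem 5.6 gives the statement for forms. ∎

The polynomial $q$ in this proof has real zeros. We make no claim about which constants occur when $q=1$.

### 6.3. Problem 1

**Corollary 6.4.** *There is $p\in\mathbb Z[x,y,k]$ such that, for every $e\in\mathbb N$, the polynomial $p(x,y,e)$ is cyclically nonnegative if and only if the $e$-th Turing machine does not halt. There is also such a family of forms in three variables.*

*Proof.* Apply Theorem 6.1 to the complement of the union of the intervals $(e-\frac12,e+\frac12)$ over all halting machines $e$. ∎

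**Remark 6.5.** All cycles (6) lie in one bounded interval. After an affine substitution, the statements on width two in Theorems 6.1 and 6.3 and Corollary 6.4 therefore also hold when the variables are restricted to $[0,1]$.

## 7. Examples

**Example 7.1.** The integers, the prime numbers and the middle-thirds Cantor set are effectively closed. Each of them is therefore the exact solution set of a cyclic inequality of width two.

**Example 7.2.** There is an effectively closed subset of $[0,1]$ that has positive measure and contains no computable number (Kreisel and Lacombe, 1957). The corresponding inequality holds for a set of parameters of positive measure, yet fails for every rational or algebraic $k$. For fixed $n$, the algorithm `Findk` of Han, Jin and Xia (2012) finds the solution set by testing finitely many algebraic sample values. For all $n$ together, such sample values can miss a nonempty solution set entirely.

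**Example 7.3.** Every computable number, such as $\pi$, is a best constant in width two. So is the noncomputable number $\alpha=\sum4^{-e}$, where the sum runs over the machines $e$ that do not halt. The number $-\alpha$ is not upper semicomputable. By Lemma 3.2, it is not the best constant of any computable family of polynomial inequalities with integer coefficients.

**Example 7.4.** A common way to prove a cyclic inequality for all $n$ is to find a function $u$ with $p(x,y)\ge u(y)-u(x)$, and then to verify this inequality by CAD. In the family of Corollary 6.4, some valid inequality has no semi-algebraic function $u$ of this kind. Otherwise we could enumerate formulas with real parameters for the graph of $u$, and test each formula by quantifier elimination. This would enumerate the machines that do not halt, which is impossible.
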